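\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumerate,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Projection-free Dynamics with Constant Gains: Exponential Convergence without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time Frank-Wolfe dynamics for minimizing a sum of smooth convex functions over a compact convex set in a network. The dynamics of Chen, Yi, Hong and Chen solves this problem asymptotically, with a vanishing gain, over weight-balanced digraphs. We propose a dynamics with constant gains in which each agent transmits one vector, a linear combination of its gradient estimate and its Frank-Wolfe point. For all positive gains, the optimality gap and the consensus error decay exponentially over every strongly connected digraph, and also over switching strongly connected balanced digraphs. No strong convexity or growth condition is assumed, and the constants do not depend on the dimension. For an explicit range of gains, the exponent equals that of the centralized Frank-Wolfe flow, which is optimal. We also prove that the best worst-case rate of the earlier dynamics, over all gain schedules, is of order $1/t$. Finally, we show that the Euler scheme of the new dynamics retains the rate $O(1/k)$ over undirected graphs.
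\end{abstract}

\section{Introduction}
In distributed optimization, agents with private costs seek a common minimizer of the total cost by talking to their neighbors. Continuous-time algorithms treat this task as the design of a feedback system, and they are available for directed networks \cite{gharesifard} and, by means of projections, for set constraints \cite{zeng}. Exponential convergence is usually obtained from strong convexity \cite{lu,kia,li}, or from a substitute such as metric subregularity \cite{liang}. The exponent then degenerates with the corresponding modulus.

The Frank-Wolfe (FW) method \cite{frank,jaggi} replaces the projection by the minimization of a linear function, which is much cheaper on many sets. Its continuous-time version goes back to \cite{jacimovic} and has a further advantage. With a constant gain $\beta$, the centralized FW flow reduces the optimality gap like $e^{-\beta t}$ for every smooth convex cost \cite{wilson,chensun}. The same decay holds for best response dynamics in zero-sum games and for monotone variational inequalities \cite{hofbauer,hough}.

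This advantage has been missing in networks. Chen, Yi, Hong and Chen \cite{source} combined the FW flow with consensus and gradient tracking. Their main theorem gives asymptotic consensus, tracking and optimality over a fixed weight-balanced digraph, provided that the gain tends to zero. They left open whether the gain can be constant, and at what rate the dynamics converges. In discrete time, decentralized FW algorithms have the rate $O(1/k)$ for convex costs \cite{wai,source}, also over time-varying graphs \cite{vedernikov}. The recent flow in \cite{meng} avoids projections in a different sense: it treats the nonnegative orthant, allows infeasible transients, and is exponentially stable under strong convexity and matrix inequality conditions. Averages can also be tracked exactly in finite time \cite{chenren}, but this uses discontinuous couplings whose gains must dominate the derivatives of the tracked signals.

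We show that the exponential rate of the centralized flow can be attained with linear couplings and constant gains.

\subsection*{Contributions}
Our main result, Theorem~\ref{thm1}, improves \cite[Theorem~1]{source} under the same assumptions on the costs and the feasible set. The convergence becomes exponential, the gains are arbitrary positive constants, and the digraph may be unbalanced, or balanced and switching. Each agent sends one $n$-dimensional vector instead of two, plus one scalar on unbalanced digraphs. For suitable gains the exponent is exactly $\beta$, which cannot be improved. To our knowledge, this is the first exponential rate for a distributed FW dynamics with general smooth convex costs.

Theorem~\ref{thm2} shows that the dynamics has to be changed to obtain this result. The dynamics of \cite{source} can fail with any constant gain, and its best worst-case rate over all gain schedules is of order $1/t$. This answers the two questions above. Theorem~\ref{thm3} shows that our design keeps the usual rate $O(1/k)$ after discretization.

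\subsection*{Paper Organization}
Section~\ref{sec2} states the problem, the dynamics and its discretization. Section~\ref{sec3} proves the three theorems. Section~\ref{sec4} tests the exponent on examples with explicit solutions, and Section~\ref{sec5} discusses what remains open. The lemmas are proved in the appendix.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm and $(a)_+=\max\{a,0\}$. A profile is a vector $\bm u=col\{u_1,\dots,u_N\}$ with one block per agent, and $c\in\mathbb R^n$ is identified with $col\{c,\dots,c\}$. Given positive weights $\pi_i$ with $\sum_i\pi_i=N$, put
$$\ip{\bm u}{\bm u'}=\frac1N\sum_{i=1}^N\pi_iu_i^Tu_i',\qquad \|\bm u\|^2=\ip{\bm u}{\bm u},\qquad \bar u=\frac1N\sum_{i=1}^N\pi_iu_i,\qquad \bm u_\perp=\bm u-\bar u .$$
We call $\bar u$ the mean of $\bm u$. The map $\bm u\mapsto\bm u_\perp$ is the orthogonal projection onto the profiles of zero mean.

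\section{Distributed Projection-free Dynamics}\label{sec2}
We first describe the problem and the network, and then give the dynamics and its Euler scheme.

\subsection{Problem Formulation}
Each agent $i\in\mathcal V=\{1,\dots,N\}$ knows a cost $f_i:\mathbb R^n\to\mathbb R$ and the set $\Omega\subseteq\mathbb R^n$. The problem is
\begin{equation}\label{problem}
\min_{x\in\Omega}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}
Let $F^*$ be its optimal value and $X^*$ its solution set. The network has weights $a_{ij}(t)\ge0$, where $a_{ij}(t)>0$ means that $i$ hears $j$ at time $t$.

\begin{assumption}\label{assum}\
\begin{itemize}
\item $\Omega$ is a nonempty compact convex set, with diameter $D$.
\item Each $f_i$ is convex and differentiable on $\mathbb R^n$, with a gradient that is $\kappa$-Lipschitz on $\Omega$.
\item The weights are bounded and measurable in $t$. There are constants $\pi_i>0$ with $\sum_i\pi_i=N$, and $\lambda>0$, such that for all $t$, $i$ and $\bm u$,
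\begin{equation}\label{graph}
\sum_ja_{ij}(t)\pi_j=\pi_i\sum_ja_{ji}(t),\qquad
\frac1{2N}\sum_{i,j}a_{ij}(t)\pi_j|u_i-u_j|^2\ge\lambda\|\bm u_\perp\|^2 .
\end{equation}
\end{itemize}
\end{assumption}

The first two conditions are those of \cite{source}. The third holds for every fixed strongly connected digraph: the Perron-Frobenius theorem supplies $\pi$, and the quadratic form in \eqref{graph} vanishes only at consensus. It also holds, with $\pi_i=1$, under arbitrary measurable switching among finitely many strongly connected weight-balanced digraphs. For a single such digraph, which is the setting of \cite{source}, $\lambda$ is the smallest positive eigenvalue of the symmetric part of the Laplacian.

We measure optimality by the global cost at the agents' own decisions,
$$E(\bm x)=\frac1N\sum_{i=1}^N\pi_i\big(F(x_i)-F^*\big),\qquad \bm x\in\Omega^N .$$
All terms are nonnegative, and $F(\bar x)-F^*\le E(\bm x)$ by convexity.

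\subsection{Distributed Projection-free Dynamics}
The dynamics of \cite{source} is
\begin{equation}\label{old}
\begin{aligned}
\dot x_i&=\sum_ja_{ij}(x_j-x_i)+\beta(t)(v_i-x_i),& v_i&\in\arg\min_{v\in\Omega}z_i^Tv,\\
\dot y_i&=\sum_ja_{ij}(z_j-z_i),& z_i&=y_i+\nabla f_i(x_i),
\end{aligned}
\end{equation}
with $x_i(0)\in\Omega$ and $y_i(0)=0$. Agents with nearly equal $z_i$ may select distant points $v_i$. This disturbs the consensus by an amount of order $\beta(t)$, so the gain has to vanish. In Algorithm~\ref{alg} we drop the averaging of the $x_i$ and feed the disagreement of the $v_i$ into the gradient tracker.

\begin{algorithm}[H]
\caption{Constant-gain Projection-free Dynamics for $i\in\mathcal V$}\label{alg}
\textbf{Initialization:} constants $\beta,\rho>0$; $x_i(0)\in\Omega$, $y_i(0)=0$, $w_i(0)=1$.

\textbf{Flows:}
\begin{align*}
z_i&=y_i+\nabla f_i(x_i), & \dot x_i&=\beta(v_i-x_i),\\
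v_i&\in\arg\min_{v\in\Omega}z_i^Tv, & \dot y_i&=\sum_{j}\big(a_{ij}p_j-a_{ji}p_i\big),\\
p_i&=z_i-\rho w_iv_i, & \dot w_i&=\sum_{j}\big(a_{ij}w_j-a_{ji}w_i\big).
\end{align*}
\end{algorithm}

Agent $i$ transmits $p_i$ and $w_i$. It needs its out-degree $\sum_ja_{ji}$, but not $\pi$, $\lambda$, $\kappa$ or $N$. The variable $z_i$ is a gradient tracker as in \cite{nedic,source}, and $w_i$ is the push-sum weight of \cite{kempe}. On balanced digraphs $w_i\equiv1$, and the only coupling is
$$\dot y_i=\sum_ja_{ij}(z_j-z_i)+\rho\sum_ja_{ij}(v_i-v_j).$$
The last term is an integral feedback like the one in \cite{kia}, applied to the FW points instead of the decisions.

Since the minimizer $v_i$ need not be unique, both dynamics are differential inclusions. A solution is a locally absolutely continuous trajectory that satisfies the equations almost everywhere for some measurable choice of the $v_i$.

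\subsection{Discretization}
For the discrete scheme we take, as in \cite{source}, a fixed connected graph with a symmetric doubly stochastic matrix $[a_{ij}]$. Euler's method with steps $h_k$, started from $x_i^0\in\Omega$ and $y_i^0=0$, gives
\begin{equation}\label{euler}
\left\{\begin{aligned}
z_i^k&=y_i^k+\nabla f_i(x_i^k),\qquad v_i^k\in\arg\min_{v\in\Omega}v^Tz_i^k,\qquad p_i^k=z_i^k-\rho v_i^k,\\
x_i^{k+1}&=x_i^k+h_k\beta(v_i^k-x_i^k),\qquad y_i^{k+1}=y_i^k+h_k\sum_ja_{ij}(p_j^k-p_i^k).
\end{aligned}\right.
\end{equation}
An iteration costs each agent one gradient, one linear minimization and one transmitted vector. The schemes in \cite{wai,source} transmit two vectors.

\section{Convergence Analysis}\label{sec3}
We treat in turn Algorithm~\ref{alg}, the dynamics \eqref{old} and the scheme \eqref{euler}.

\subsection{Convergence of Algorithm~\ref{alg}}
Put $b_{ij}=a_{ij}\pi_j$, and define the operator $M=M(t)$ on profiles by
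$$(M\bm u)_i=\frac1{\pi_i}\sum_jb_{ij}(u_i-u_j).$$
Let $Q$ be the orthogonal projector onto the span of $\Omega-\Omega$. Thus $Q=I_n$ if $\Omega$ has an interior point, and in general the linear subproblem depends on $z_i$ only through $Qz_i$. We use the constants
$$K=\frac{\kappa}{\min_i\pi_i},\qquad \Gamma=\max_i\frac{|\nabla f_i(x_i(0))|}{\pi_i},\qquad \Delta=KD+\Gamma,$$
$$\delta_0=\rho\,\sup_t\|M(t)\|\,\max_{v\in\Omega}|v|\,\Big(\frac1N\sum_i\frac{(1-\pi_i)^2}{\pi_i}\Big)^{1/2}.$$
On balanced digraphs, $K=\kappa$ and $\delta_0=0$.

\begin{theorem}\label{thm1}
Let Assumption~\ref{assum} hold, let $\beta,\rho>0$ be arbitrary, and set
$$r=\min\Big\{\beta,\ \lambda,\ \frac{\rho\lambda^2}{8K(\lambda+2\beta)}\Big\},\qquad C=\frac{\beta}{rK}\Big(3\Delta^2+\frac{\delta_0^2}{r\lambda}\Big).$$
For every solution of Algorithm~\ref{alg} and every $t\ge0$, all $x_i(t)$ lie in $\Omega$, and
\begin{enumerate}[i).]
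\item the consensus error satisfies
$$\|\bm x_\perp(t)\|^2\le \frac CK\,e^{-rt};$$
\item the tracking errors $T_i=z_i/\pi_i-\frac1N\sum_j\nabla f_j(x_j)$ tend to zero, and
$$\frac1N\sum_i\pi_i|QT_i(t)|^2\le8KCe^{-rt};$$
\item the distance from each $x_i(t)$ to $X^*$ tends to zero, and
$$E(\bm x(t))\le2Ce^{-rt}.$$
\end{enumerate}
In particular, $r=\beta$ if $\beta\le\lambda$ and $\rho\ge24K\beta/\lambda$. On balanced digraphs we then have $E(\bm x(t))\le6\kappa^{-1}\Delta^2e^{-\beta t}$.
\end{theorem}

Convergence to the set $X^*$ is also what the proof in \cite{source} establishes. Neither dynamics need converge to a single point if $X^*$ is not a singleton: for $f_i\equiv0$ on a balanced digraph, any common measurable $v(t)\in\Omega$ generates a solution.

The proof uses three lemmas. The second is a form of the Baillon-Haddad theorem on convex sets; see \cite{perez}.

\begin{lemma}\label{lem1}
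Algorithm~\ref{alg} has a solution on $[0,\infty)$. Every solution is locally Lipschitz and satisfies $x_i(t)\in\Omega$ and $\sum_iy_i(t)=0$.
\end{lemma}

\begin{lemma}\label{lem2}
For $a,a'\in\Omega$ and $i\in\mathcal V$,
$$|Q(\nabla f_i(a)-\nabla f_i(a'))|^2\le\kappa\,(\nabla f_i(a)-\nabla f_i(a'))^T(a-a').$$
\end{lemma}

\begin{lemma}\label{lem3}
For every profile $\bm u$, the profile $M\bm u$ has zero mean and $\ip{\bm u}{M\bm u}\ge\lambda\|\bm u_\perp\|^2$. If $v_i\in\arg\min_{v\in\Omega}u_i^Tv$ for all $i$, then
$$\ip{\bm u}{M\bm v}\le0\qquad\text{and}\qquad\ip{M\bm u}{\bm v}\le0 .$$
\end{lemma}

We now prove Theorem~\ref{thm1}. The idea is to pair a primal gap with a dual gap. The primal gap decays at rate $\beta$ up to an error proportional to $\bm v_\perp$, while the new coupling makes the dual gap dissipate $\|\bm v_\perp\|^2$.

\noindent\textbf{Proof.}

\emph{Step 1: error system.} Fix $x^*\in X^*$ and define
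$$\zeta_i=\frac{Qz_i}{\pi_i},\qquad g_i=\frac{Q(\nabla f_i(x_i)-\nabla f_i(x^*))}{\pi_i},\qquad \zeta^*=Q\nabla F(x^*),\qquad \varepsilon_i=\frac{w_i}{\pi_i}-1 .$$
These functions of $t$ are locally Lipschitz, and all differential relations below hold almost everywhere. The point $v_i$ minimizes $\zeta_i^Tv$ over $\Omega$. Since $\sum_iy_i=0$, we have $\bar\zeta=\bar g+\zeta^*$, so
\begin{equation}\label{xi}
\bm\xi:=\bm\zeta-\bm g-\zeta^*=\bm\zeta_\perp-\bm g_\perp .
\end{equation}
By \eqref{graph}, $\sum_j(a_{ij}\pi_ju_j-a_{ji}\pi_iu_i)=-\pi_i(M\bm u)_i$ for every $\bm u$. Also $Q(v_i-v_j)=v_i-v_j$. Hence
\begin{equation}\label{system}
\dot{\bm\zeta}=-M\bm\zeta+\rho M\bm v+\dot{\bm g}+\bm\delta,\qquad \dot{\bm\varepsilon}=-M\bm\varepsilon,\qquad \bm\delta:=\rho M\,col\{\varepsilon_iQv_i\}_{i=1}^N .
\end{equation}
The scalar profile $\bm\varepsilon(0)$ has zero mean. Lemma~\ref{lem3} therefore gives $\|\bm\varepsilon(t)\|\le e^{-\lambda t}\|\bm\varepsilon(0)\|$, and
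\begin{equation}\label{delta}
\bar\delta=0,\qquad\|\bm\delta(t)\|\le\delta_0e^{-\lambda t}.
\end{equation}
Applying Lemma~\ref{lem2} to the pair $x_i(t),x^*$, and to the pair $x_i(t+h),x_i(t)$ with $h\to0$, we get
\begin{equation}\label{coco}
\|\bm g\|^2\le K\ip{\bm g}{\bm x-x^*},\qquad\|\dot{\bm g}\|^2\le K\ip{\dot{\bm g}}{\dot{\bm x}} .
\end{equation}

\emph{Step 2: the two gaps.} Let $B_i(a,a')=f_i(a)-f_i(a')-\nabla f_i(a')^T(a-a')$, and set
$$P=\frac1N\sum_iB_i(x_i,x^*)+\ip{\zeta^*}{\bm x-x^*},\qquad
\Psi=\frac1N\sum_iB_i(x^*,x_i)+\ip{\bm\zeta}{x^*-\bm v}.$$
The first sum in $\Psi$ is the Lyapunov function of the zero-gradient-sum algorithms \cite{lu}. All four terms are nonnegative, by convexity and by the optimality of $x^*$ and of the $v_i$. With \eqref{coco}, their sum satisfies
\begin{equation}\label{S}
S:=P+\Psi=\ip{\bm g+\zeta^*}{\bm x-x^*}+\ip{\bm\zeta}{x^*-\bm v}\ge\frac{\|\bm g\|^2}{K}.
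\end{equation}
From \eqref{xi} and \eqref{S},
\begin{equation}\label{identity}
\ip{\bm g+\zeta^*}{\bm v-\bm x}=-S-\ip{\bm\xi}{\bm v-x^*}=-S-\ip{\bm\xi}{\bm v_\perp}.
\end{equation}
Since $\dot P=\ip{\bm g+\zeta^*}{\dot{\bm x}}$, it follows that
\begin{equation}\label{Pdot}
\dot P\le-\beta S+\beta\big(\|\bm g\|+\|\bm\zeta_\perp\|\big)\|\bm v_\perp\| .
\end{equation}

To differentiate $\Psi$, note that $\zeta_i^Tv_i=\varphi(\zeta_i)$ for the Lipschitz function $\varphi(c)=\min_{v\in\Omega}c^Tv$. So $\Psi$ is locally Lipschitz in $t$. The function $\tau\mapsto\zeta_i(\tau)^Tv_i(t)-\varphi(\zeta_i(\tau))$ is nonnegative and vanishes at $\tau=t$, whence $\frac{d}{dt}\varphi(\zeta_i)=\dot\zeta_i^Tv_i$ almost everywhere. Using \eqref{system}--\eqref{coco}, Lemma~\ref{lem3} and $\bm x-\bm v=-\dot{\bm x}/\beta$, we obtain
\begin{align}
\dot\Psi&=\ip{\dot{\bm g}}{\bm x-x^*}+\ip{\dot{\bm\zeta}}{x^*-\bm v}\nonumber\\
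&=\ip{\dot{\bm g}}{\bm x-\bm v}+\ip{M\bm\zeta}{\bm v}-\rho\ip{M\bm v}{\bm v}-\ip{\bm\delta}{\bm v_\perp}\nonumber\\
&\le-\frac{\|\dot{\bm g}\|^2}{\beta K}-\rho\lambda\|\bm v_\perp\|^2+\|\bm\delta\|\|\bm v_\perp\| .\label{Psidot}
\end{align}
The other sign inequality of Lemma~\ref{lem3}, $\ip{\bm\zeta}{M\bm v}\le0$, gives
\begin{align}
\frac d{dt}\|\bm\zeta_\perp\|^2&\le-2\lambda\|\bm\zeta_\perp\|^2+2\|\bm\zeta_\perp\|\big(\|\dot{\bm g}\|+\|\bm\delta\|\big)\nonumber\\
&\le-\frac{5\lambda}4\|\bm\zeta_\perp\|^2+\frac2\lambda\|\dot{\bm g}\|^2+\frac4\lambda\|\bm\delta\|^2 .\label{Zdot}
\end{align}
Finally, $\dot{\bm x}_\perp=\beta(\bm v_\perp-\bm x_\perp)$ gives
\begin{equation}\label{Xdot}
\frac d{dt}\|\bm x_\perp\|^2\le-\beta\|\bm x_\perp\|^2+\beta\|\bm v_\perp\|^2 .
\end{equation}

\emph{Step 3: Lyapunov function.} Let $\theta=\min\{1,2r/\beta\}$ and $s=\theta\beta$, so that $r\le s\le2r$. Define
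$$V=\Psi+\theta\Big(P-\frac{\|\bm g\|^2}{4K}+\frac{\|\bm\zeta_\perp\|^2}{8K}+K\|\bm x_\perp\|^2\Big).$$
The negative term is what allows $r$ to equal $\beta$. Write $\partial_r=\frac d{dt}+r$. By \eqref{S} and \eqref{Pdot}--\eqref{Xdot}, together with $\theta\le1$ and $r\le\min\{\beta,\lambda\}$,
\begin{align*}
\partial_r(\Psi+\theta P)&\le-\frac{s-r}K\|\bm g\|^2-\frac{\|\dot{\bm g}\|^2}{\beta K}-\rho\lambda\|\bm v_\perp\|^2+\big(s\|\bm g\|+s\|\bm\zeta_\perp\|+\|\bm\delta\|\big)\|\bm v_\perp\|,\\
\partial_r\Big(-\frac{\theta\|\bm g\|^2}{4K}\Big)&\le\frac{\theta}{2K}\|\bm g\|\|\dot{\bm g}\|-\frac{\theta r}{4K}\|\bm g\|^2\le\frac{\|\dot{\bm g}\|^2}{2\beta K}-\frac{\theta(2r-s)}{8K}\|\bm g\|^2,\\
\partial_r\Big(\frac{\theta\|\bm\zeta_\perp\|^2}{8K}\Big)&\le-\frac{\theta\lambda}{32K}\|\bm\zeta_\perp\|^2+\frac{\|\dot{\bm g}\|^2}{2\beta K}+\frac{\|\bm\delta\|^2}{2rK},\\
\partial_r\big(\theta K\|\bm x_\perp\|^2\big)&\le sK\|\bm v_\perp\|^2 .
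\end{align*}
The third line uses $\theta\le2\lambda/\beta$. When we add the four lines, the terms in $\dot{\bm g}$ cancel. The coefficient of $-\|\bm g\|^2/K$ is
$$s-r+\frac{\theta(2r-s)}8\ge\frac s8 .$$
Indeed, either $s=2r$ and it equals $s/2$, or $\theta=1$ and it equals $(7s-6r)/8$. The cross terms obey
\begin{align*}
s\|\bm g\|\|\bm v_\perp\|&\le\frac s{8K}\|\bm g\|^2+2sK\|\bm v_\perp\|^2,\\
s\|\bm\zeta_\perp\|\|\bm v_\perp\|&\le\frac{\theta\lambda}{32K}\|\bm\zeta_\perp\|^2+\frac{8sK\beta}\lambda\|\bm v_\perp\|^2,\\
\|\bm\delta\|\|\bm v_\perp\|&\le\frac{\|\bm\delta\|^2}{4sK}+sK\|\bm v_\perp\|^2 .
\end{align*}
Therefore
$$\dot V+rV\le\Big(\frac{4sK(\lambda+2\beta)}{\lambda}-\rho\lambda\Big)\|\bm v_\perp\|^2+\frac{\|\bm\delta\|^2}{rK}\le\frac{\delta_0^2}{rK}e^{-2\lambda t},$$
where the last step uses $s\le2r$ and the definition of $r$. As $2\lambda-r\ge\lambda$, integration yields
$$V(t)\le\Big(V(0)+\frac{\delta_0^2}{rK\lambda}\Big)e^{-rt}.$$
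At $t=0$ we have $\|\bm\zeta\|\le\Gamma$ and $\|\bm g\|\le KD$, so $|\zeta^*|=|\bar\zeta-\bar g|\le\Delta$. Then \eqref{S} gives $S(0)\le2\Delta D$, and
$$V(0)\le2\Delta D+\frac{\Gamma^2}{8K}+KD^2\le\frac{3\Delta^2}K .$$
Since $\Psi+\theta P\ge\theta S$, $\|\bm g\|^2\le KS$ and $\theta\ge r/\beta$, we conclude that
\begin{equation}\label{master}
\frac34S+\frac{\|\bm\zeta_\perp\|^2}{8K}+K\|\bm x_\perp\|^2\le\frac V\theta\le Ce^{-rt}.
\end{equation}
The three claims follow from this estimate.

\noindent i). This is the bound on the third term in \eqref{master}.

\noindent ii). Since $QT_i=\zeta_i-\bar\zeta$, the stated bound is that on the second term in \eqref{master}. If $Q\ne I_n$, we must also show that $(I_n-Q)T_i\to0$. From $S\to0$, every limit point $a$ of $x_i(t)$ satisfies $B_i(x^*,a)=0$. So $x^*$ minimizes $B_i(\cdot,a)$ on $\mathbb R^n$, which means $\nabla f_i(a)=\nabla f_i(x^*)$. By compactness, $\nabla f_i(x_i(t))\to\nabla f_i(x^*)$.

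Put $\nu_i=(I_n-Q)(y_i+\nabla f_i(x^*))/\pi_i$. The vector $(I_n-Q)v$ is the same for all $v\in\Omega$, and $\bm\varepsilon\to0$. Hence $\dot{\bm\nu}=-M\bm\nu+o(1)$, and Lemma~\ref{lem3} gives $\bm\nu_\perp\to0$. Thus $(I_n-Q)T_i=\nu_i-\bar\nu+o(1)\to0$.

\noindent iii). For $a\in\Omega$ we have $F(a)-F^*=\zeta^{*T}(a-x^*)+\frac1N\sum_iB_i(a,x^*)$. We bound $B_i(\cdot,x^*)$ by its quadratic upper model at $x_i$ and use $\kappa\le K\pi_i$. This gives
$$F(a)-F^*\le P+\ip{\bm g+\zeta^*}{a-\bm x}+\frac K2\|a-\bm x\|^2 .$$
Taking $a=x_j$ and averaging with the weights $\pi_j/N$, we get
\begin{equation}\label{value}
E(\bm x)\le P-\ip{\bm g}{\bm x_\perp}+K\|\bm x_\perp\|^2\le P+\frac{\|\bm g\|^2}{2K}+\frac{3K}2\|\bm x_\perp\|^2 .
\end{equation}
By \eqref{S} and \eqref{master}, $E(\bm x)\le\frac32S+\frac32K\|\bm x_\perp\|^2\le2Ce^{-rt}$. Every limit point of $x_i(t)$ in the compact set $\Omega$ is therefore optimal. \hfill$\square$

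\subsection{Exact Rate of the Vanishing-gain Dynamics}
The next theorem shows that no tuning of \eqref{old} achieves the conclusion of Theorem~\ref{thm1}. Here $\pi_i=1$. Let $\mathcal G_2$ be the graph with two agents and $a_{12}=a_{21}=\lambda/2$, which satisfies \eqref{graph}.

\begin{theorem}\label{thm2}
Consider \eqref{old} on problems that satisfy Assumption~\ref{assum}.
\begin{enumerate}[i).]
\item For every constant gain $\beta>0$, there is a strongly convex problem on $\mathcal G_2$ with a solution along which $\|\bm x_\perp\|$ and $E(\bm x)$ are positive constants.
\item For every positive locally integrable gain $\beta(\cdot)$ on $[0,\infty)$ and every $T\ge1/\lambda$, there are a problem on $\mathcal G_2$ and initial states, with $\kappa=1$, $D\le\sqrt2$ and $\Gamma\le1$, such that every solution satisfies
$$E(\bm x(T))\ge F(\bar x(T))-F^*\ge\frac1{3000\lambda T}.$$
\item On every fixed strongly connected weight-balanced digraph, $\beta(t)=2/(t+1)$ gives $E(\bm x(t))=O(1/t)$, with a constant that depends only on $\kappa$, $D$, $\Gamma$ and the graph.
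\end{enumerate}
\end{theorem}

The problem in ii) depends on $T$ and on the gain, and its dimension is at most $5\lambda T+1$. On all these problems, Algorithm~\ref{alg} with the same edge weights, $\beta=\lambda$ and $\rho=24$ has $E(\bm x(T))\le35e^{-\lambda T}$.

\noindent\textbf{Proof.} By variation of constants, each $x_i(t)$ in \eqref{old} is an average of the initial states and of past values of the $v_j$. So $x_i(t)\in\Omega$.

\noindent i). Take $\Omega=[-1,1]$, $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$ and $c=\beta/(\beta+\lambda)$. Then
$$x_1=-x_2=c,\qquad z_1=-z_2=(c-1)e^{-\lambda t},\qquad v_1=-v_2=1$$
solves \eqref{old}, with $\|\bm x_\perp\|=c$ and $E(\bm x)=c^2/2$.

\noindent ii). If $\int_0^T\beta\le\ln2$, take $\Omega=[0,1]$, $f_i(x)=x^2/2$ and $x_i(0)=1$. Then $\dot{\bar x}\ge-\beta\bar x$, so $F(\bar x(T))-F^*\ge1/8$.

Otherwise, choose $t_0\in(0,T)$ with $\int_{t_0}^T\beta=\ln2$. We make agent 2 visit the vertices of a simplex one at a time, and then argue as in the sparsity lower bound of \cite{jaggi}. Let $m=\lceil4\lambda T\rceil\le5\lambda T$ and $t_{-1}=0$. For $0\le k\le m$ put
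$$t_k=t_0+\frac{k(T-t_0)}m,\qquad I_k=(t_{k-1},t_k),\qquad\mu_k=\int_{I_k}\beta .$$
In this proof, superscripts $0,\dots,m$ denote coordinates in $\mathbb R^{m+1}$. Define
$$\Omega=\Big\{x\ge0:\sum_kx^k\le1\Big\},\qquad \ell_\pm^k(t)=\alpha\sum_{l=k}^m\big(e^{-\lambda t_l}\pm e^{-\lambda t}\big),$$
$$f_1(x)=\ell_+(0)^Tx+\frac12\sum_{k=1}^m\Big(x^k-\frac{\mu_k}8\Big)_+^2,\qquad f_2(x)=\ell_-(0)^Tx .$$
Take $x_1(0)=x_2(0)=0$, and $\alpha>0$ so small that $\Gamma\le1$. The linear part of $F$ has positive coefficients, so $F^*=F(0)=0$.

Consider any solution, and put $q^0=0$ and $q^k=(x_1^k-\mu_k/8)_+$ for $k\ge1$. We have $z_1+z_2=\ell_+(0)+\ell_-(0)+q$ and $\dot z_2=\frac\lambda2(z_1+z_2)-\lambda z_2$. Hence
$$z_2=\ell_-(t)+J,\qquad z_1=\ell_+(t)+q-J,\qquad J(t)=\frac\lambda2\int_0^te^{-\lambda(t-\tau)}q(\tau)\,d\tau\ge0 .$$
We claim that, for each $k$, (a) $q^k=0$ on $[0,t_k]$, and (b) $v_2$ is the $k$th unit vector almost everywhere on $I_k$.

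First, (a) implies (b). For $t\in I_k$, the number $e^{-\lambda t_l}-e^{-\lambda t}$ is negative for $l\ge k$ and positive for $l<k$. So $\ell_-^k(t)$ is negative and is the unique smallest coordinate of $\ell_-(t)$. Since $J^k(t)=0$ and $J(t)\ge0$, the same holds for $z_2(t)$.

Now (a) is trivial for $k=0$. Let $k\ge1$, assume the claim for smaller indices, and suppose that $x_1^k$ first reaches $\mu_k/8$ at a time $\tau\le t_k$. On $[0,\tau]$ we have $z_1^k=\ell_+^k>0$, and so $v_1^k=0$. By (b) for smaller indices, $v_2^k=0$ almost everywhere before $t_{k-1}$. The sum $\sigma=x_1^k+x_2^k$ satisfies
\begin{equation}\label{sigma}
\dot\sigma=\beta(v_1^k+v_2^k-\sigma),\qquad\sigma(0)=0 .
\end{equation}
Thus, within $[0,\tau]$, $\sigma$ vanishes up to time $t_{k-1}$ and never exceeds $\mu_k$. Moreover $\dot x_1^k\le\frac\lambda2\sigma$ on $[0,\tau]$. It follows that
$$x_1^k(\tau)\le\frac\lambda2\mu_k(t_k-t_{k-1})<\frac{\mu_k}8,$$
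a contradiction. This proves the claim.

By (b) and \eqref{sigma}, for $k\ge1$,
$$\bar x^k(T)\ge\frac12\int_{I_k}\beta(t)\,e^{-\int_t^T\beta}\,dt\ge\frac{\mu_k}4 .$$
Since $\sum_{k\ge1}\mu_k=\ln2$, we conclude that
$$F(\bar x(T))\ge\frac14\sum_{k=1}^m\frac{\mu_k^2}{64}\ge\frac{(\ln2)^2}{256m}\ge\frac1{3000\lambda T}.$$

\noindent iii). We quantify the estimates of \cite{source}. Lemma~\ref{lem3} gives
$$\frac d{dt}\|\bm x_\perp\|\le-\lambda\|\bm x_\perp\|+\beta D,\qquad
\|\dot{\bm x}\|\le\|M\|\|\bm x_\perp\|+\beta D,\qquad
\frac d{dt}\|\bm z_\perp\|\le-\lambda\|\bm z_\perp\|+\kappa\|\dot{\bm x}\| .$$
So $\|\bm x_\perp\|$, $\|\dot{\bm x}\|$ and $\|\bm z_\perp\|$ are $O(1/(t+1))$. Let $\phi=F(\bar x)-F^*$. Convexity, $\ip{\bm z}{\bm v-x^*}\le0$ and $\bar z=\frac1N\sum_i\nabla f_i(x_i)$ yield
$$\dot\phi\le-\beta\phi+\beta\ip{\nabla F(\bar x)-\bm z}{\bm v-x^*}\le-\beta\phi+\beta D\big(\|\bm z_\perp\|+\kappa\|\bm x_\perp\|\big).$$
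Hence the derivative of $(t+1)^2\phi$ is bounded above, and $\phi=O(1/t)$. Finally, $E(\bm x)\le\phi+\frac\kappa2\|\bm x_\perp\|^2$. \hfill$\square$

\subsection{Convergence Rate of Discretization}
No dimension-free exponential rate is possible for \eqref{euler}, because each iterate is a convex combination of few oracle outputs \cite{jaggi}. The scheme does keep the order $1/k$ of \cite{wai,source}. In this subsection only, we need the gradients to be Lipschitz on the whole space.

\begin{theorem}\label{thm3}
Let Assumption~\ref{assum} hold with a fixed symmetric doubly stochastic matrix $[a_{ij}]$, and let each $\nabla f_i$ be $\kappa$-Lipschitz on $\mathbb R^n$. Take $0<\beta\le\lambda$, $\rho=3\kappa$ and $h_k=4/(\beta k+96)$, and put $A=240\Delta^2/\kappa$. Then the iterates of \eqref{euler} lie in $\Omega$, and for all $k\ge0$,
$$\kappa\|\bm x^k_\perp\|^2\le\frac{11A}{\beta k+96},\qquad E(\bm x^k)\le\frac{16A}{\beta k+96}.$$
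\end{theorem}

For $\beta=\lambda$ and $\Gamma=O(\kappa D)$, the optimality bound is of order $\kappa D^2/(\lambda k)$. The bound in \cite[Theorem~2]{source} is of order $N\kappa D^2/(\lambda^2k)$, although the consensus error there decays faster in $k$.

\noindent\textbf{Proof.} Here $\pi_i=1$ and $K=\kappa$. The operator $M$ is symmetric, and its spectrum on the profiles of zero mean lies in $[\lambda,2]$. Let $M^\dagger$ be its pseudoinverse, so that $0\preceq\beta M^\dagger\preceq I$. We drop the index $k$, mark the next iterate by $+$, and write $\eta=\beta h$. Since $h\le1/24$ and $\eta\le1/12$, the iterates are feasible.

Define $\bm g,\bm\xi,P,S$ as before. The algebraic relations \eqref{xi}, \eqref{S}, \eqref{identity} and \eqref{value} remain valid. Put
$$\bm\omega=\rho\bm v_\perp-\bm\xi-\bm g_\perp,\qquad\bm\chi=\bm x_\perp-\frac\beta\rho M^\dagger\bm\xi,\qquad Y=\frac\beta{2\rho}\ip{\bm\xi}{M^\dagger\bm\xi},\qquad R=\frac\rho{16}\|\bm\chi\|^2 .$$
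The scheme gives
$$\bm\xi^+=\bm\xi+hM\bm\omega,\qquad\bm\chi^+=(1-\eta)\bm\chi+\frac\eta\rho\big((I-\beta M^\dagger)\bm\xi+\bm g_\perp\big).$$
Smoothness with \eqref{identity}, and the convexity of $\|\cdot\|^2$, give respectively
\begin{align*}
P^+&\le P-\eta S-\eta\ip{\bm\xi}{\bm v_\perp}+\frac\kappa2\eta^2D^2,\\
R^+&\le(1-\eta)R+\frac\eta{8\rho}\big(\|\bm\xi\|^2+\|\bm g\|^2\big).
\end{align*}
We also have $|\ip{\bm\xi}{\bm g_\perp}|\le\frac14\|\bm\xi\|^2+\|\bm g\|^2$ and $\ip{\bm\omega}{M\bm\omega}\le6(\rho^2D^2+\|\bm\xi\|^2+\|\bm g\|^2)$. With $h\le1/24$, these imply
\begin{align*}
Y^+&=Y+\frac\eta\rho\ip{\bm\xi}{\bm\omega}+\frac{\eta h}{2\rho}\ip{\bm\omega}{M\bm\omega}\\
&\le Y+\eta\ip{\bm\xi}{\bm v_\perp}+\frac\eta{8\rho}\big(9\|\bm g\|^2-5\|\bm\xi\|^2\big)+3\eta h\rho D^2 .
\end{align*}
Let $W=P+Y+R$. We add the three estimates and use $\|\bm g\|^2\le\kappa S$, $P\le S$, $Y\le\|\bm\xi\|^2/(2\rho)$, $\rho=3\kappa$ and $\eta\le2h$. The result is
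$$W^+\le(1-\eta/2)W+10\kappa D^2\eta h .$$
Initially $P\le2\Delta^2/\kappa$, $\|\bm\xi\|\le\Delta$ and $\|\bm\chi\|\le4\Delta/(3\kappa)$, so $W^0\le5\Delta^2/(2\kappa)=A/96$. Write $j=\beta k+96$ and note that $160\kappa D^2\le A$. If $W\le A/j$, then
$$W^+\le\Big(1-\frac{2\beta}j\Big)\frac Aj+\frac{\beta A}{j^2}\le\frac A{j+\beta}.$$
By induction, $W^k\le A/(\beta k+96)$.

The definition of $\bm\chi$ gives $\kappa\|\bm x_\perp\|^2\le\frac{32}3R+\frac43Y\le11W$. Convexity and smoothness on $\mathbb R^n$ give $|\nabla f_i(x_i)-\nabla f_i(x^*)|^2\le2\kappa B_i(x_i,x^*)$, so $\|\bm g\|^2\le2\kappa P$. Then \eqref{value} yields $E(\bm x)\le2P+2Y+16R\le16W$. \hfill$\square$

\section{Examples}\label{sec4}
Two examples show how sharp the exponent in Theorem~\ref{thm1} is.

First take any network, $\Omega=[0,1]$, $f_i(x)=x$ and $x_i(0)=1$. Every trajectory with $\dot x_i\in\beta(\Omega-x_i)$ has $x_i(t)\ge e^{-\beta t}$, and so $E(\bm x(t))\ge e^{-\beta t}$. This holds however the points $v_i$ are chosen, even by a central coordinator. The exponent $r=\beta$ is thus optimal for FW dynamics with gain $\beta$.

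Next take $\mathcal G_2$, $\Omega=[-1,1]$, $f_1(x)=\frac\kappa2(x-1)^2$, $f_2(x)=\frac\kappa2(x+1)^2$ and $x_1(0)=-x_2(0)=1$. Up to the factor $\kappa$, these are the costs in Theorem~\ref{thm2}~i). Substitution shows that Algorithm~\ref{alg} has the solution
$$z_1=z_2=0,\qquad x_1=-x_2=e^{-\gamma t},\qquad v_i=\Big(1-\frac\gamma\beta\Big)x_i,\qquad\frac1\gamma=\frac1\beta+\frac\kappa{\rho\lambda}.$$
Here $E(\bm x(t))=\frac\kappa2e^{-2\gamma t}$. By the two examples, no exponent valid for all problems on $\mathcal G_2$ exceeds $\min\{\beta,2\rho\lambda/\kappa\}$. For $\beta\le\lambda$, Theorem~\ref{thm1} gives $r\ge\min\{\beta,\rho\lambda/(24\kappa)\}$. In this range the dependence of $r$ on all four parameters is therefore correct up to an absolute constant.

\section{Discussions}\label{sec5}
Feeding the disagreement of the FW points into the gradient tracker removes the need for a vanishing gain. The resulting dynamics has linear couplings, keeps the decisions feasible with speed at most $\beta D$, and converges exponentially on every smooth convex problem over a compact convex set. The dynamics \eqref{old} has worst-case rate $1/t$ at best. The exponential rate is a property of continuous time, where solutions may slide along the discontinuities of the linear oracle, and it does not bound the number of oracle calls.

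Several questions remain open. Our proof needs the network to be connected at each instant and the vector $\pi$ to be constant, so jointly connected networks and general switching among unbalanced digraphs are not covered. Theorem~\ref{thm3} is limited to undirected graphs, because its Lyapunov function uses the symmetry of $M$. We also do not know the best exponent when $\beta$ is much larger than $\lambda$.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem1}}
The weights $w_i$ solve a linear equation with bounded measurable coefficients. For the existence proof only, replace $\nabla f_i(x_i)$ by the gradient at the point of $\Omega$ nearest to $x_i$. The inclusion for $(\bm x,\bm y)$ then has nonempty compact convex values. It is measurable in $t$, upper semicontinuous in the state, and of linear growth on bounded time intervals. Such an inclusion has a solution on $[0,\infty)$ from every initial state \cite[Section~5]{deimling}.

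For both the original and the modified system,
$$x_i(t)=e^{-\beta t}x_i(0)+\int_0^t\beta e^{-\beta(t-\tau)}v_i(\tau)\,d\tau\in\Omega,$$
so they have the same solutions. The right-hand side is locally bounded, so solutions are locally Lipschitz. Finally, $\sum_i\dot y_i=\sum_{i,j}(a_{ij}p_j-a_{ji}p_i)=0$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem2}}
Restrict $f_i$ to the affine hull of $\Omega$. The restriction has gradient $Q\nabla f_i$, which is $\kappa$-Lipschitz on $\Omega$. By continuity we may assume that $a,a'$ lie in the relative interior of $\Omega$. Convolve the restriction with a smooth probability density of sufficiently small support. Along the segment $[a,a']$, the Hessian of the smoothed function lies between $0$ and $\kappa I$. The difference of its gradients at $a$ and $a'$ is therefore $H(a-a')$ for a symmetric $H$ with $0\preceq H\preceq\kappa I$. Since $H^2\preceq\kappa H$, the inequality holds for the smoothed function. It remains to let the support shrink to the origin. \hfill$\square$

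\subsection*{Proof of Lemma~\ref{lem3}}
By \eqref{graph}, $\sum_jb_{ij}=\sum_jb_{ji}$. Hence $\sum_{i,j}b_{ij}c_i=\sum_{i,j}b_{ij}c_j$ for any family $(c_i)$. The choice $c_i=u_i$ shows that $M\bm u$ has zero mean. The choice $c_i=|u_i|^2$ gives
$$\ip{\bm u}{M\bm u}=\frac1{2N}\sum_{i,j}b_{ij}|u_i-u_j|^2\ge\lambda\|\bm u_\perp\|^2 .$$
The definition of $M$ and the choice $c_i=u_i^Tv_i$ give, respectively,
$$\ip{\bm u}{M\bm v}=\frac1N\sum_{i,j}b_{ij}u_i^T(v_i-v_j),\qquad\ip{M\bm u}{\bm v}=\frac1N\sum_{i,j}b_{ij}u_j^T(v_j-v_i).$$
Every summand is nonpositive, because each $v_i$ minimizes $u_i^Tv$ over $\Omega$. \hfill$\square$

\end{document}
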